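# From Learnable to Replicable: Black-Box Reductions for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm is *replicable* if two runs that share a random seed, but not their experience, return the same policy with high probability. Such algorithms are known for tabular and linear MDPs, each built for its own setting. We give a general construction. Take any algorithm that learns any class of MDPs from $n$ episodes, and suppose its guarantee survives either a change of start distribution or the addition of small known action bonuses. We turn it, as a black box, into a $\rho$-replicable algorithm that uses about $(nb+b^2)/\rho^2$ episodes, where $b$ is the description length of its output. The number of states plays no role. Replicability therefore at most squares the sample complexity, up to factors polynomial in the horizon, the number of actions, the inverse accuracy and the bit length of an episode. We prove that the square is necessary, and that the cost can be exponential if neither condition holds. We also prove an isolation lemma for MDPs: one shared random bonus per step and action forces all sufficiently good policies onto the same trajectories, in any state space.

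## 1 Introduction

Training an RL agent twice in one environment often produces two very different policies (Henderson et al., 2018). Eaton et al. (2023) and Karbasi et al. (2023) showed that this can be prevented in tabular MDPs, in the formal sense of Impagliazzo et al. (2022). Eaton et al. closed by asking whether replicable RL is inherently harder than ordinary RL.

That question has since been studied one model at a time. In tabular MDPs, replicability raises the dependence on the number of states from linear to quadratic (Hopkins, Liu, Ye and Yoshida, 2025). In linear MDPs, polynomially many episodes suffice (Eaton et al., 2025). These algorithms stabilize quantities specific to their models, such as visit counts and covariance matrices. They leave open whether replicable RL is possible with unknown representations, nonlinear value functions or partial observations.

We answer the question for arbitrary classes of episodic MDPs. Call a learner *robust* if it works from every start distribution, or if it works after small known action bonuses are added to the reward. Our contributions are the following.

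- **Every robust learner can be made replicable** (Theorem 4.2). If it uses $n$ episodes and outputs $b$-bit decision rules, about $(nb+b^2)/\rho^2$ episodes suffice. One can always take $b$ to be the bit length of the learner's data, so the overhead is at most quadratic. To our knowledge, this gives the first sample-efficient replicable algorithms for low-rank MDPs, block MDPs and observable POMDPs.
- **Replicable behavior has no quadratic overhead** (Theorem 4.1). For a learner that tolerates bonuses, one call at higher accuracy gives replicable trajectories, and $O(1/\rho^2)$ calls give a replicable action at each fixed state. These reductions are computationally efficient and do not depend on $b$.
- **The overhead and the hypothesis are both needed** (Theorems 5.1 and 5.2). Some robustly learnable classes require $\Omega(nb/\rho^2)$ episodes. Without robustness, a class can be learnable from one episode and yet require exponentially many episodes to learn replicably.

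## 2 Preliminaries

### 2.1 Reinforcement learning

An episodic MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, and a horizon $H$. An episode begins at a random state $s_1$. At step $h$ the agent plays $a_h$ and observes a reward and a state $s_{h+1}$, whose joint law depends on $(h,s_h,a_h)$. Rewards are nonnegative and sum to at most $1$ along every trajectory. The agent knows only that the MDP belongs to a class $\mathfrak M$. It has no generative model. Partially observed problems are included by taking histories as states.

A policy $\pi$ is a sequence of *rules* $\pi_h:\mathcal S\to\mathcal A$. We write $J(\pi)$ for its expected return and $J^*$ for the optimal return, and we use the usual value functions $V^\pi_h$, $V_h^*$ and $Q_h^*$. The policy is $\varepsilon$-optimal if $J^*-J(\pi)\le\varepsilon$. The law $\mu_h^\pi$ of $s_h$ depends only on the earlier rules $\pi_{<h}$. With the gaps $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)\in[0,1]$, telescoping gives

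$$J^*-J(\pi)=\sum_{h=1}^H\mathbb E_{s\sim\mu_h^\pi}\,\Delta_h(s,\pi_h(s)).\tag{1}$$

Let $\operatorname{dis}(\pi,\pi')$ be the probability that a trajectory of $\pi$ contains a step with $\pi_h(s_h)\ne\pi'_h(s_h)$. Suppose we draw $s_1$, and one response of the environment for every $(h,s,a)$, in advance. Each policy then determines a trajectory, and $\operatorname{dis}(\pi,\pi')$ is the probability that the two trajectories differ. So $\operatorname{dis}$ is a pseudometric, and $|J(\pi)-J(\pi')|\le\operatorname{dis}(\pi,\pi')$.

### 2.2 Replicability

Throughout, "two runs" of an algorithm share an internal random string $r$ and interact independently with the same MDP.

**Definition 2.1** (Impagliazzo et al., 2022; Eaton et al., 2023; Karbasi et al., 2023). An algorithm is *$\rho$-replicable* on $\mathfrak M$ if, in every MDP of $\mathfrak M$, the outputs of two runs satisfy $\Pr[\pi^{(1)}\ne\pi^{(2)}]\le\rho$.

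We use one standard tool.

**Lemma 2.1** (Correlated sampling; Kleinberg and Tardos, 2002; Holenstein, 2007). *For every finite set there is a procedure $\mathsf{CS}$ such that, for all distributions $P,P'$ on that set, $\mathsf{CS}(P;r)$ has law $P$ and $\Pr_r[\mathsf{CS}(P;r)\neq\mathsf{CS}(P';r)]\le2\,\mathrm{TV}(P,P')$.*

## 3 Replicable reinforcement learning in general classes

Definition 2.1 asks for identical policies. Two weaker requirements are also useful.

**Definition 3.1.** An algorithm is *$\rho$-trajectory replicable* if two runs satisfy $\mathbb E\operatorname{dis}(\pi^{(1)},\pi^{(2)})\le\rho$. It is *$\rho$-statewise replicable* if $\Pr[\pi^{(1)}_h(s)\ne\pi^{(2)}_h(s)]\le\rho$ for every fixed $(h,s)$.

The statewise notion has the quantifier order of Definition 3.1 in Eaton et al. (2023), whose algorithms achieve the stronger Definition 2.1.

In supervised learning, one can stabilize predictions by training several times and voting. In RL this can destroy the return. Different runs may go to different regions of the state space, and each is reliable only where it goes. A vote at a given state can therefore be decided by runs that know nothing about it. Theorem 5.2 shows that no reduction overcomes this problem for all learners, but either of the following properties is enough.

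**Definition 3.2** (Robust learners). Let $\mathcal L$ be a randomized algorithm that plays $n$ episodes and returns a policy $\hat\pi$. The guarantees below must hold in every MDP of $\mathfrak M$.

- $\mathcal L$ is *start-robust* with error $\varepsilon_0$ if, given any step $h$ and any rules $\pi_{<h}$, it achieves
$$\mathbb E_{\hat\pi}\,\mathbb E_{s\sim\mu_h^\pi}\big[V_h^*(s)-V_h^{\hat\pi}(s)\big]\le\varepsilon_0.$$
- $\mathcal L$ is *bonus-robust* with error $\varepsilon_0$ if, given any table $\xi\in[0,1/H]^{H\times A}$, it achieves
$$\mathbb E\big[\max_\pi J_\xi(\pi)-J_\xi(\hat\pi)\big]\le\varepsilon_0,\qquad\text{where } J_\xi(\pi)=J(\pi)+\mathbb E_\pi\sum_h\xi_h(a_h).$$

Start-robustness is the RL form of distribution-free learning. Any algorithm whose guarantee holds for every start step and start distribution has it: follow $\pi_{<h}$ in each episode and then hand over control. Bonus-robustness holds for any learner of a class that is closed under adding action bonuses. In a linear MDP, for example, the bonus is one extra feature. It also holds for any learner that estimates the model accurately under all policies.

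**Definition 3.3.** A learner is *$b$-bit*, for $b\ge1$, if for each value of its input and coins, and each $h$, its output rule $\hat\pi_h$ lies in a known set of at most $2^b$ rules.

If the observations in an episode can be written with $B$ bits, every learner is $nB$-bit. Indeed, once its input and coins are fixed, its output is a function of its observations. With finitely many states and known or binary rewards, $B=O(H\log|\mathcal S|)$.

## 4 Algorithms

### 4.1 Isolating a policy with random bonuses

Runs disagree because many policies are nearly optimal. Random rewards can break ties, but a union bound over states would make the resulting margin depend on $|\mathcal S|$. Instead we bound the probability that the optimal policy *visits* a near-tie. This requires care, since the states it visits depend on the perturbation.

For $w\in(0,1]$, let $\mathcal D_w$ be the following distribution over bonus tables. The entries are independent exponential variables with mean $\lambda=w/(H\ln(2HA))$, conditioned to be at most $w/H$. Let $\pi^\xi$ be the greedy policy for the optimal $Q$-function under bonuses $\xi$, with ties broken by a fixed order. For $\xi\sim\mathcal D_w$, the total bonus in an episode lies in $[0,w]$. Hence $\pi^\xi$ is $w$-optimal for the original reward.

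**Lemma 4.1** (Isolation). *Fix any MDP and let $\xi\sim\mathcal D_w$. Let $\hat\pi$ be a random policy, depending arbitrarily on $\xi$, with $\mathbb E[J_\xi(\pi^\xi)-J_\xi(\hat\pi)]\le\varepsilon_0$. Then*

$$\mathbb E\operatorname{dis}(\pi^\xi,\hat\pi)\le\kappa:=6H\sqrt{\varepsilon_0\ln(2HA)/w}.$$

*Proof.* Fix $t>0$. Call $(h,s)$ a *tie* if some action other than $\pi^\xi_h(s)$ has gap at most $t$ in the MDP with bonuses $\xi$. For any real table $\xi$, define

$$\Phi(\xi)=J_\xi(\pi^\xi),\qquad x_{h,a}(\xi)=\Pr_{\pi^\xi}[a_h=a],\qquad y_{h,a}(\xi)=\Pr_{\pi^\xi}[a_h=a\text{ and }(h,s_h)\text{ is a tie}].$$

Fix $(h,a)$ and drop these subscripts. Let $\xi'$ be $\xi$ with entry $(h,a)$ lowered by $2t$. Form $\pi'$ from $\pi^\xi$ by changing step $h$ only: at every tie where $\pi^\xi$ plays $a$, play the runner-up.

By (1) applied with bonuses, $J_\xi(\pi')\ge\Phi(\xi)-t\,y(\xi)$. Also, $\pi'$ plays $a$ at step $h$ with probability $x(\xi)-y(\xi)$. Therefore

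$$\Phi(\xi')\ge J_{\xi'}(\pi')\ge\Phi(\xi)+t\,y(\xi)-2t\,x(\xi).$$

On the other hand, $\Phi(\xi)\ge J_\xi(\pi^{\xi'})=\Phi(\xi')+2t\,x(\xi')$. Adding the two inequalities gives

$$y(\xi)\le2\big(x(\xi)-x(\xi')\big).$$

Suppose first that the entries of $\xi$ are unconditioned exponentials. Given $\xi_h(a)\ge2t$, the table $\xi'$ has the original law of $\xi$. So $\mathbb Ex(\xi')\ge e^{-2t/\lambda}\,\mathbb Ex(\xi)$, and hence $\mathbb Ey_{h,a}\le(4t/\lambda)\,\mathbb Ex_{h,a}$. Since $\sum_{h,a}x_{h,a}=H$, the policy $\pi^\xi$ visits a tie with probability at most $4Ht/\lambda$.

The conditioning event in $\mathcal D_w$ has probability at least $1-HAe^{-w/(H\lambda)}=1/2$. Under $\mathcal D_w$, the probability of visiting a tie is thus at most $8Ht/\lambda$.

Now consider the first step at which the trajectories of $\pi^\xi$ and $\hat\pi$ differ. Either $\pi^\xi$ is at a tie, or $\hat\pi$ plays an action with gap greater than $t$. By (1) and Markov's inequality, the second event has probability at most $\varepsilon_0/t$. Hence $\mathbb E\operatorname{dis}(\pi^\xi,\hat\pi)\le8Ht/\lambda+\varepsilon_0/t$. Optimizing over $t$ gives $\sqrt{32H\varepsilon_0/\lambda}\le\kappa$. ∎

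After isolation, all runs go to the same places, and voting becomes safe.

> **Algorithm 1: Isolate and Vote**
>
> Input: bonus-robust learner $\mathcal L$, width $w$, number of calls $k$.
>
> 1. Using $r$, draw $\xi\sim\mathcal D_w$ and a threshold $\theta$ uniform in $[1/2,3/4]$.
> 2. Make $k$ independent calls to $\mathcal L(\xi)$.
> 3. Return the policy that plays, at each $(h,s)$, the action chosen by more than a $\theta$ fraction of the $k$ outputs. If there is none, it plays a fixed default action.

**Theorem 4.1.** *Let $\mathcal L$ be bonus-robust with error $\varepsilon_0$, and let $\kappa$ be as in Lemma 4.1.*

1. *With $k=1$, Algorithm 1 is $2\kappa$-trajectory replicable and has expected suboptimality at most $w+\varepsilon_0$.*
2. *With $k=\lceil128/\rho^2\rceil$, it is $\rho$-statewise replicable and $8\kappa$-trajectory replicable, and has expected suboptimality at most $w+4\kappa$.*
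3. *Suppose an imitation learner, given any $\xi$ and $m$ independent trajectories of $\pi^\xi$, is $\rho$-replicable and returns $\pi$ with $\mathbb E\operatorname{dis}(\pi,\pi^\xi)\le\varepsilon$. Run it on $m$ trajectories of the policy from part 1. The result is $(\rho+2m\kappa)$-replicable and has expected suboptimality at most $w+\varepsilon+m\kappa$.*

*Proof.* For part 1, replicability follows from Lemma 4.1 and the triangle inequality. Accuracy follows from $J(\hat\pi)\ge J_\xi(\hat\pi)-w$ and $J_\xi(\pi^\xi)\ge J^*$.

For part 2, suppose the voted policy departs from a trajectory of $\pi^\xi$. Then at least a quarter of the $k$ outputs depart from it. By Markov's inequality, the expected distance from the voted policy to $\pi^\xi$ is at most $4\kappa$. This proves the accuracy and trajectory claims.

Next fix $(h,s)$, and let $q,q'$ be the vectors of vote shares in two runs. Given $\xi$, their difference is an average of $k$ independent centered vectors of squared norm at most $2$. So $\mathbb E\|q-q'\|_\infty\le\sqrt{2/k}$. The played actions differ only if $\theta$ separates $q(a)$ from $q'(a)$ for some $a$. Such an action has share above $1/2$ in one of the runs, so there are at most two candidates. Since $\theta$ has density $4$, the probability of disagreement is at most $8\sqrt{2/k}\le\rho$.

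For part 3, the $m$ trajectories can be coupled with independent trajectories of $\pi^\xi$ so that all of them coincide, except with probability $m\kappa$. Apply this coupling once for accuracy, and in each of the two runs for replicability. ∎

Taking $w=\varepsilon/2$, part 1 gives error $\varepsilon$ and $\rho$-trajectory replicability from a single call with $\varepsilon_0=\Theta(\varepsilon\rho^2/(H^2\ln(2HA)))$. The two runs need to share only the $HA$ bonuses. They may even use different learning algorithms.

### 4.2 Identical policies from any robust learner

We now state the main result. In this theorem, $\tilde O$ hides factors polylogarithmic in $H,A,1/\varepsilon,1/\delta$.

**Theorem 4.2.** *Let $\mathfrak M$ be any class of MDPs, let $\mathcal L$ be a $b$-bit learner that plays $n$ episodes, and let $\varepsilon,\rho,\delta\in(0,1)$. In each case below there is a $\rho$-replicable algorithm that, in every MDP of $\mathfrak M$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

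*(a) If $\mathcal L$ is start-robust with error $\varepsilon_0\le\varepsilon/(128HA)$, the number of episodes is*

$$\tilde O\!\left(\frac{H^3A^2\,nb}{\rho^2}+\frac{H^4A^3\,b^2}{\varepsilon\rho^2}+\frac1{\varepsilon^2\rho^2}\right).$$

*(b) If $\mathcal L$ is bonus-robust with error $\varepsilon_0\le c\,\varepsilon^3/(H^2\ln(2HA))$, for an absolute constant $c>0$, the number of episodes is*

$$\tilde O\!\left(\frac{H^3\,nb}{\rho^2}+\frac{H^4\,b^2}{\varepsilon\rho^2}+\frac1{\varepsilon^2\rho^2}\right).$$

*In particular, if episodes can be written with $B$ bits, then $n^2\rho^{-2}\cdot\operatorname{poly}(H,A,B,1/\varepsilon,\log(1/\delta))$ episodes suffice.*

The starting point is that, although the output of $\mathcal L$ varies between runs, its *law* does not. We therefore want to estimate the mean of a random function replicably.

A direct approach labels each example by a fresh call to $\mathcal L$ and applies a replicable supervised learner. This needs about $b^2$ calls and gives a cubic overhead. The next lemma needs only about $b$ calls. The remaining $b^2$ samples are unlabeled and cost one episode each.

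**Lemma 4.2** (Replicable averaging). *Let $\mathcal G$ be a known set of at most $2^b$ functions from a countable set $X$ to $\{0,1\}$, with $b\ge1$. Let $\nu$ and $\mu$ be unknown distributions on $\mathcal G$ and $X$, and put $p(x)=\mathbb E_{g\sim\nu}\,g(x)$. For $\eta,\rho\in(0,1/2]$, there is an algorithm $\mathsf{RepAverage}$ that takes*

$$\frac b{\rho^2}\operatorname{polylog}\frac1\eta\ \text{ draws from }\nu\qquad\text{and}\qquad\frac{b^2}{\eta\rho^2}\operatorname{polylog}\frac1\eta\ \text{ draws from }\mu$$

*and returns $f:X\to[0,1]$ with the following guarantee. There is an* ideal output *$f^\circ$, determined by $(\nu,\mu,r)$, such that*

$$\Pr[f\ne f^\circ]\le\rho\qquad\text{and}\qquad\mathbb E_r\,\mu\{x:|f^\circ(x)-p(x)|>1/5\}\le\eta.$$

*Proof sketch.* We build $f$ by boosting. Each round selects a function by the exponential mechanism on $m=O(b)$ reweighted points. Replacing $p$ by an average of $k$ draws changes the law of one point by about $1/k$ in squared Hellinger distance. It thus changes the law of the selected function by about $\sqrt{m/k}$ in total variation. That law can be estimated from about $m^2/\rho^2$ reweighted points and then passed to correlated sampling. Appendix A gives the algorithm and the full proof.

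We apply the lemma one step at a time. Once two runs have the same rules $\pi_{<h}$, they face exactly the same distributions at step $h$. Small differences between the runs therefore cannot compound over the horizon.

> **Algorithm 2: Replicable Forward Training**
>
> Input: robust learner $\mathcal L$, accuracy $\varepsilon$, parameter $\rho'$.
>
> In case (b), first use $r$ to draw $\xi\sim\mathcal D_{\varepsilon/32}$ and coins $\omega$ for $\mathcal L$. Then, for $h=1,\dots,H$, using a fresh part of $r$ at each step:
>
> 1. Define a distribution $\nu_h$ over Boolean functions on $\mathcal S\times I$. Every call to $\mathcal L$ uses fresh episodes.
>    - *Case (a).* Let $I=\mathcal A$, and draw coins $\omega_h$ from $r$. To sample from $\nu_h$, call $\mathcal L(h,\pi_{<h};\omega_h)$ a total of $16A$ times. Set $g(s,a)=1$ exactly when at least $8$ of the outputs play $a$ at $(h,s)$.
>    - *Case (b).* Let $I=\{1,\dots,\lceil\log_2A\rceil\}$. To sample from $\nu_h$, call $\mathcal L(\xi;\omega)$ once. Let $g(s,i)$ be the $i$th bit of the action its output plays at $(h,s)$.
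> 2. Obtain $f_h$ from $\mathsf{RepAverage}$, applied to $\nu_h$ and $\mu_h^\pi\times\mathrm{Unif}(I)$ with parameters $\eta=\varepsilon/(16H|I|)$ and $\rho'$.
> 3. In case (a), let $\pi_h(s)$ be the first maximizer of $f_h(s,\cdot)$. In case (b), round $f_h(s,\cdot)$ to bits and let $\pi_h(s)$ be the action they encode, or a default action if there is none.
>
> Return $\pi$.

*Proof of Theorem 4.2.* Let $\pi^\circ$ be the policy obtained when every call to $\mathsf{RepAverage}$ returns its ideal output. It depends only on the MDP and on $r$. If $\pi_{<h}=\pi^\circ_{<h}$, the real and ideal executions use the same distributions at step $h$. Lemma 4.2 and a union bound give

$$\Pr[\pi\ne\pi^\circ]\le H\rho'.\tag{2}$$

Call $(h,s)$ *bad* if $f_h^\circ(s,i)$ differs from the corresponding mean under $\nu_h$ by more than $1/5$ for some $i\in I$. By Lemma 4.2, the expected number of bad pairs on a trajectory of $\pi^\circ$ is at most $H|I|\eta=\varepsilon/16$. We claim that in both cases

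$$\mathbb E_r[J^*-J(\pi^\circ)]\le\varepsilon/8.\tag{3}$$

Let $q_h(a\mid s)$ be the probability, given $r$, that one call to $\mathcal L$ at step $h$ of the ideal execution returns a policy playing $a$ at $(h,s)$.

**Case (a).** The number of votes for $a$ is binomial with mean $16A\,q_h(a\mid s)$.

- If $q_h(a\mid s)\ge1/A$, Chebyshev's inequality gives $\Pr[g(s,a)=1]\ge3/4$.
- If $q_h(a\mid s)\le1/(8A)$, Markov's inequality gives $\Pr[g(s,a)=1]\le1/4$.

Some action is of the first kind. At a pair that is not bad, $f_h^\circ$ is at least $0.55$ on that action and at most $0.45$ on every action of the second kind. So $q_h(\pi_h^\circ(s)\mid s)>1/(8A)$. Since gaps are nonnegative,

$$\Delta_h(s,\pi_h^\circ(s))\le8A\sum_aq_h(a\mid s)\,\Delta_h(s,a).$$

Average over $r$ and $s\sim\mu_h^{\pi^\circ}$. The sum on the right becomes $\mathbb E\,\Delta_h(s,\hat\pi_h(s))$, which is at most $\mathbb E[V_h^*(s)-V_h^{\hat\pi}(s)]$. Because $\omega_h$ is independent of $\pi^\circ_{<h}$, start-robustness bounds this by $\varepsilon_0$. By (1), the left side of (3) is at most $8AH\varepsilon_0+\varepsilon/16\le\varepsilon/8$.

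**Case (b).** Call $(h,s)$ *contested* if $q_h(\pi^\xi_h(s)\mid s)<3/4$. If a trajectory of $\pi^\xi$ contains a contested pair, the output of $\mathcal L(\xi;\omega)$ departs from that trajectory with probability more than $1/4$. By Lemma 4.1 and Markov's inequality, $\pi^\xi$ visits a contested pair with probability at most $4\kappa$. For a small enough constant $c$, this is at most $\varepsilon/32$.

At a pair that is neither bad nor contested, each $f_h^\circ(s,i)$ is within $1/4+1/5<1/2$ of the $i$th bit of $\pi_h^\xi(s)$. So $\pi^\circ$ and $\pi^\xi$ agree there. Their first disagreement must therefore occur at a bad or contested pair, and it lies on both trajectories. Hence $\mathbb E\operatorname{dis}(\pi^\circ,\pi^\xi)\le\varepsilon/16+\varepsilon/32$. Since $\pi^\xi$ is $\varepsilon/32$-optimal, (3) follows.

**Amplification.** Run $C=\lceil\log_2(2/\delta)\rceil$ independent copies of Algorithm 2 with $\rho'=\rho/(4HC)$. By (2), two runs produce the same list of $C$ policies except with probability $\rho/2$. By (2), (3) and Markov's inequality, each copy is $\varepsilon/2$-optimal with probability at least $1/2$. Thus some copy is $\varepsilon/2$-optimal except with probability $\delta/2$.

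Estimate the return of each listed policy from

$$t=\big\lceil32\varepsilon^{-2}\big(C^2/\rho^2+\ln(4C/\delta)\big)\big\rceil$$

episodes. Following Impagliazzo et al. (2022), round the estimates down to a grid of width $\varepsilon/4$ with a shared uniform offset. Return the first policy with the largest rounded estimate.

By Hoeffding's inequality, all estimates are within $\varepsilon/8$ of the truth except with probability $\delta/2$. The selected policy is then within $\varepsilon/2$ of the best on the list. Two independent estimates of one return differ by at most $1/\sqrt{2t}$ in expectation. Given equal lists, some rounded estimate therefore differs between two runs with probability at most $4C/(\varepsilon\sqrt{2t})\le\rho/2$. This proves accuracy and replicability.

**Number of episodes.** There are $HC$ calls to $\mathsf{RepAverage}$. In case (a), $\nu_h$ is supported on a known set of at most $2^{16Ab}$ functions, and a draw costs $16An$ episodes. In case (b), the set has at most $2^b$ functions and a draw costs $n$ episodes. A draw from $\mu_h^\pi$ costs one episode. Substituting $\eta$ and $\rho'$ into Lemma 4.2 and adding $Ct$ gives the stated bounds. ∎

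Three applications show the range of the theorem.

**Unknown representations.** Let $\mathcal F$ be a finite class containing $Q^*$. Under Bellman rank $d$, the algorithm of Jiang et al. (2017) returns, with probability $1-\delta_0$, an $\varepsilon_0$-optimal policy that is greedy for a member of $\mathcal F$. It uses $\tilde O(d^2H^3A\log(|\mathcal F|/\delta_0)/\varepsilon_0^2)$ episodes, where logarithms of $d$ and of their norm parameter are also suppressed. The learner is start-robust whenever the rank bound holds for every start distribution. This includes low-rank MDPs and block MDPs. Taking $b=\log_2|\mathcal F|$ gives a replicable algorithm that uses

$$\tilde O\!\left(\frac{d^2H^8A^5\log^2|\mathcal F|}{\varepsilon^2\rho^2}\right)\text{ episodes.}$$

**Partial observations.** For observable POMDPs, the reward-free algorithm of Liu et al. (2023) uses polynomially many episodes to learn a model whose trajectory law is close in total variation to the truth under every policy. Planning in that model is a bonus-robust learner. With a finite observation set $\mathcal O$ and rewards that are known functions of the observations, $B=O(H\log|\mathcal O|)$. These POMDPs are thus replicably learnable from polynomially many episodes.

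**Tabular MDPs.** Standard learners (e.g., Azar et al., 2017) are start-robust with $n=\tilde O(|\mathcal S|\operatorname{poly}(H,A)/\varepsilon_0^2)$ and $b=|\mathcal S|\log_2A$. The theorem gives $\tilde O(|\mathcal S|^2\operatorname{poly}(H,A)/(\varepsilon^2\rho^2))$ episodes. The general reduction thus recovers the optimal dependence on $|\mathcal S|$, $\varepsilon$ and $\rho$ found by Hopkins, Liu, Ye and Yoshida (2025).

### 4.3 Limitations

Theorem 4.2 concerns sample complexity. Unlike Algorithm 1, the procedure $\mathsf{RepAverage}$ takes time exponential in $b$. We have not optimized the powers of $H$ and $A$, and the specialized tabular algorithm has a better dependence on $A$. Some hypothesis such as finite $b$ is unavoidable for identical policies, since thresholds on an infinite domain are learnable but not replicably learnable (Bun et al., 2023). Finally, we replicate the returned policy, not the episodes played during training.

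## 5 Lower bounds

The first bound shows that the term $nb/\rho^2$ in Theorem 4.2 is optimal.

**Theorem 5.1.** *For all integers $K,d\ge1$ there is a class with $H=1$, $A=2$ and $Kd+2^d$ states that has the following properties.*

1. *For every $\varepsilon_0\in(0,1)$, it has a learner that is both start-robust and bonus-robust, with $n=O(K/\varepsilon_0^2)$ and $b=Kd$.*
2. *For $\varepsilon\le1/32$ and $\rho,\delta\le1/50$, every $\rho$-replicable algorithm that is $\varepsilon$-optimal with probability $1-\delta$ needs $\Omega(K^2d/(\varepsilon^2\rho^2))$ episodes.*

For $\varepsilon_0=\Theta(\varepsilon)$, this is $\Omega(nb/\rho^2)$. It matches the whole bound of Theorem 4.2(a), up to logarithms, whenever $d\le1/\varepsilon$. For constant $\varepsilon$ and $d\ge\log_2K$, it is $\Omega(n^2\log|\mathcal S|/\rho^2)$. So both the square and a dependence on the bit length of an episode are needed.

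*Proof.* An MDP is indexed by $\theta\in[-1/2,1/2]^{K\times d}$. The start state $(i,j)$ is uniform. The environment draws $Z\in\{\pm1\}^d$ with independent coordinates of means $\theta_{i1},\dots,\theta_{id}$. Action $a\in\{\pm1\}$ earns $(1+aZ_j)/2$, and the final state is $Z$.

The return of a policy depends only on its actions $y\in\{\pm1\}^b$ at the $b=Kd$ start states. Its suboptimality is $(\|\theta\|_1-\langle y,\theta\rangle)/(2b)$. After $n$ episodes, the empirical mean of each coordinate has mean squared error at most $2K/n$. Acting greedily, with or without bonuses, has expected error at most $\sqrt{2K/n}$. This proves part 1.

For part 2, consider an algorithm that plays $N$ episodes. For fixed $r$, let $P_y(\theta)$ be the probability that its output has actions $y$. The observed states do not depend on the actions, and they determine the rewards. Their Fisher information matrix is diagonal, with entries $N/(K(1-\theta_{ij}^2))\le4N/(3K)$. An indicator has variance at most $1/4$, so Cauchy–Schwarz gives $\|\nabla P_y\|_2\le\sqrt{N/K}$.

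Draw $\theta$ uniformly from $[-u,u]^b$, where $u=16\varepsilon$. Let $\mathcal E$ be the event, over $(\theta,r)$, that $\max_yP_y<3/4$. On $\mathcal E$, two runs disagree with probability at least $1/4$. Hence $\Pr[\mathcal E]\le4\rho$.

Let $\chi$ be a nondecreasing $C^1$ function that equals $0$ on $[0,1/2]$, equals $1$ on $[3/4,1]$, and has slope at most $5$. Put $F_y=\chi(P_y)$. At most one $F_y$ is nonzero at any point, and

$$\sum_y\|\nabla F_y\|_2\le5\sqrt{N/K}\;\mathbf 1_{\mathcal E}.$$

Integration by parts gives $\mathbb E[2\theta_{ij}F_y]=\mathbb E[(u^2-\theta_{ij}^2)\,\partial_{ij}F_y]$. Therefore

$$\mathbb E\sum_yF_y\langle y,\theta\rangle\le\frac{u^2\sqrt b}2\,\mathbb E\sum_y\|\nabla F_y\|_2\le10u^2\rho\sqrt{bN/K}.\tag{4}$$

On the other hand, except with probability $4\rho+4\delta/3\le1/8$, some $\varepsilon$-optimal $y$ has $P_y\ge3/4$. In that case $\sum_yF_y\langle y,\theta\rangle\ge\|\theta\|_1-2b\varepsilon$. In every case the sum is at least $\|\theta\|_1-2bu$. The left side of (4) is thus at least $b(u/2-2\varepsilon-u/4)=bu/8$. Comparing the two bounds gives $N\ge Kb/(80u\rho)^2$. ∎

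The second bound shows that robustness cannot be dropped.

**Theorem 5.2.** *For all $A\ge2$ and $H\ge1$ there is a class with $O(A^H)$ states in which one episode suffices to find an optimal policy. Yet for $\rho,\delta\le1/10$, every $\rho$-trajectory replicable algorithm that is $1/2$-optimal with probability $1-\delta$ needs at least $A^{H/3}/6-1$ episodes.*

When $H=1$, the one-episode learner is start-robust. The theorem therefore also shows that a polynomial dependence on $A$ is necessary in Theorem 4.2(a).

*Proof.* Let $M=A^H$ and $K=\lceil M^{2/3}\rceil$. An MDP is indexed by a list $x_1,\dots,x_K\in\mathcal A^H$. Until the last step, the state records the actions played so far. The agent earns $1$ at the last step if its action string is on the list, and $0$ otherwise. The final state shows $x_i$ for a fresh uniform index $i$. One episode thus reveals an optimal policy.

Draw the entries of the list independently and uniformly, and consider an algorithm that plays $N$ episodes. Each policy determines one action string. Two runs must output the same listed string with probability at least $1-\rho-\delta\ge4/5$.

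For one run, fix $r$, the $N$ indices shown to it, and the entries at those indices. Simulate the run as if these were the only entries. The simulation plays or outputs at most $N+1$ strings, all independent of the remaining entries. Except with probability $(N+1)K/M$, none of these strings equals a remaining entry. The real run then coincides with the simulation, and its output is listed only if it was shown.

The two runs are shown a common string with probability at most $N^2(1/K+1/M)$. Hence

$$\frac45\le\frac{2(N+1)K}M+N^2\Big(\frac1K+\frac1M\Big)\le\frac{4(N+1)}{M^{1/3}}+\frac{2N^2}{M^{2/3}}.$$

This fails if $N+1\le M^{1/3}/6$. ∎

## 6 Related work

Replicable RL began with Eaton et al. (2023) and Karbasi et al. (2023). The closest later results are the tabular bounds of Hopkins, Liu, Ye and Yoshida (2025) and the algorithms for linear MDPs of Eaton et al. (2025). Zhang et al. (2025) give a black-box reduction for the different notion of list replicability. It applies to tabular MDPs and calls the learner once per state and step. Hussing et al. (2026) use entropy regularization to make deep RL runs behave similarly, with a guarantee in terms of the disagreement between their $Q$-functions. Lemma 4.1 needs only a guarantee on the return.

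For i.i.d. data, Ghazi et al. (2021) and Bun et al. (2023) obtain replicability from private algorithms through correlated sampling. Lemma A.1 follows this approach, using the exponential mechanism of McSherry and Talwar (2007). Hopkins, Impagliazzo and Ye (2025) make supervised learners pointwise replicable by voting against a random threshold, and the vote in Algorithm 1 is of this kind. Transferring an ensemble to a stable student through unlabeled data goes back to Papernot et al. (2017). Our boosting potential is the logistic loss of Friedman et al. (2000), and fixing a policy one step at a time is the forward training scheme of Ross and Bagnell (2010).

Lemma 4.1 is in the spirit of the isolation lemma of Mulmuley et al. (1987), and it uses memorylessness as Kalai and Vempala (2005) do. Li et al. (2020) perturb rewards to break ties in tabular MDPs, with a margin that depends on the number of states.

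Theorem 5.1 embeds the sign-one-way marginals problem into an MDP. Hopkins, Liu, Ye and Yoshida (2025) proved the lower bound for that problem up to logarithms, and Hopkins et al. (2024) connected such bounds to isoperimetry. We gave a direct proof to keep the paper self-contained.

## 7 Conclusion & future work

For robustly learnable classes, replicable RL is at most quadratically harder than ordinary RL, and this is tight. Without robustness, it can be exponentially harder. If the learner tolerates action bonuses and only its behavior must be replicated, the quadratic overhead disappears.

Several questions remain. We do not know whether start-robustness alone gives an efficient reduction like Theorem 4.1, or what the optimal powers of $H$ and $A$ are in Theorem 4.2. It would also be useful to find more classes with efficient replicable imitation learners, since Theorem 4.1 turns them into efficient replicable RL algorithms.

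## A Proofs

### A.1 The law of the exponential mechanism

Let $|\mathcal G|\le2^b$, let $\mathcal Z$ be countable, and let $\ell:\mathcal G\times\mathcal Z\to[-1,1]$ be a loss. For $\mathbf z\in\mathcal Z^m$ and a distribution $D$ on $\mathcal Z$, define distributions on $\mathcal G$ by

$$G_{\mathbf z}(g)\propto\exp\Big(-\frac14\sum_{i=1}^m\ell(g,z_i)\Big),\qquad G_D=\mathbb E_{\mathbf z\sim D^m}\,G_{\mathbf z}.$$

Given an $m\times u$ array of independent draws from $D$, let $\widehat G$ be the average of $G_{\mathbf z}$ over the $u^m$ ways to choose one entry from each row. Write $\ell(g,D)=\mathbb E_{z\sim D}\,\ell(g,z)$ and $d_{\mathrm H}(D,D')=\|\sqrt D-\sqrt{D'}\|_2$.

**Lemma A.1.** *The following hold for all distributions $D,D'$ on $\mathcal Z$.*

1. $\mathbb E_{g\sim G_D}\,\ell(g,D)\le\min_g\ell(g,D)+\sqrt{2b/m}+4b/m$.
2. $\mathrm{TV}(G_D,G_{D'})\le\sqrt m\;d_{\mathrm H}(D,D')$.
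3. *If $u\ge4m$, then* $\mathbb E\,\mathrm{TV}(\widehat G,G_D)\le\sqrt{m/u}$.

*Proof.* For part 1, let $\hat\ell$ be the empirical loss on $\mathbf z$. The Gibbs variational principle gives $\mathbb E_{g\sim G_{\mathbf z}}\hat\ell(g)\le\min_g\hat\ell(g)+4b/m$. The sub-Gaussian maximal inequality gives $\mathbb E\max_g(\ell(g,D)-\hat\ell(g))\le\sqrt{2b/m}$. Finally, $\mathbb E\min_g\hat\ell(g)\le\min_g\ell(g,D)$.

For part 2, data processing and tensorization give

$$\mathrm{TV}(G_D,G_{D'})\le\mathrm{TV}(D^m,D'^m)\le d_{\mathrm H}(D^m,D'^m)\le\sqrt m\,d_{\mathrm H}(D,D').$$

For part 3, fix $g$ and let $Y=\widehat G(g)$, so that $\mathbb EY=G_D(g)$. Changing one coordinate of $\mathbf z$ changes $G_{\mathbf z}(g)$ by a factor of at most $e$. With all rows but the $i$th fixed, we can therefore write $Y=\frac1u\sum_j\psi(z_{ij})$, where $\sup\psi\le e\inf\psi$. Replacing one entry changes $Y$ by at most $(e-1)\inf\psi/u\le2Y/u$.

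The Efron–Stein inequality over the $mu$ entries now gives $\operatorname{Var}Y\le(2m/u)\,\mathbb EY^2$. Since $u\ge4m$, this implies $\operatorname{Var}Y\le(4m/u)\,G_D(g)^2$. Hence $\mathbb E|Y-G_D(g)|\le2\sqrt{m/u}\,G_D(g)$. Sum over $g$ and divide by $2$. ∎

### A.2 Proof of Lemma 4.2

**The algorithm.** Let $\alpha=1/5$, and let $\zeta\in(0,1)$ solve $\zeta(3+\ln(2/\zeta))=\eta$. Set

$$L=\ln\frac2\zeta,\qquad\beta=\frac{2L}\alpha,\qquad\tau=\frac\alpha{4\beta},\qquad T=\Big\lceil\frac1\tau\ln\frac{2(1+\beta)}\zeta\Big\rceil,$$

$$m=\Big\lceil\frac{128b}{\alpha^2}\Big\rceil,\qquad u=\Big\lceil\frac{36mT^2}{\rho^2}\Big\rceil,\qquad k=\Big\lceil\frac{72\beta^2mT^2}{\rho^2}\Big\rceil,\qquad U=\Big\lceil\frac{6Tmu}\zeta\Big\rceil.$$

The quantities $\beta$, $T$ and $\eta/\zeta$ are polylogarithmic in $1/\eta$. So $k$ and $U$ satisfy the bounds claimed for the numbers of draws from $\nu$ and $\mu$.

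Let $\phi(v)=\ln(1+e^v)$, and let $\sigma=\phi'$ be the logistic function. We will use that $\ln\sigma$ is $1$-Lipschitz. Let $\mathcal Z=(X\times\{\pm1\})\cup\{\bot\}$, with losses $\ell(g,(x,y))=y\,g(x)$ and $\ell(g,\bot)=0$. For $f,q:X\to[0,1]$, define

$$v_{f,q}(x,y)=\beta\big(y(f(x)-q(x))-\alpha\big),\qquad W_{f,q}(x,y)=\mu(x)\,\sigma(v_{f,q}(x,y)),\qquad W_{f,q}(\bot)=\zeta.$$

Let $D_{f,q}$ be $W_{f,q}$ normalized to a distribution. We sample from it by rejection. A trial draws $x\sim\mu$. It outputs each $(x,y)$ with probability $\sigma(v_{f,q}(x,y))/3$, outputs $\bot$ with probability $\zeta/3$, and otherwise fails.

> **Algorithm 3: $\mathsf{RepAverage}$**
>
> 1. Let $\hat p$ be the average of $k$ draws from $\nu$, and let $f_0=0$.
> 2. For $t=1,\dots,T$:
>    - Draw an $m\times u$ array from $D_{f_{t-1},\hat p}$ and form $\widehat G$.
>    - Let $g_t=\mathsf{CS}(\widehat G;r_t)$, where $r_t$ is a fresh part of $r$.
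>    - Let $f_t=(1-\tau)f_{t-1}+\tau g_t$.
> 3. Return $f_T$. If step 2 needs more than $U$ trials in total, stop and return $0$.

The *ideal execution* starts from $f_0^\circ=0$ and makes the same update with

$$g_t^\circ=\mathsf{CS}\big(G_{D_{f^\circ_{t-1},\,p}};r_t\big).$$

Its output $f^\circ=f_T^\circ$ depends only on $(\nu,\mu,r)$.

**Accuracy of the ideal output.** Define the potential

$$\Psi(f)=\sum_{x,y}\mu(x)\,\phi(v_{f,p}(x,y)).$$

Fix $f=f^\circ_{t-1}$, and abbreviate $v=v_{f,p}(x,y)$ and $W=W_{f,p}$. The update changes $v$ by $d=\tau\beta y(g_t^\circ(x)-f(x))$, and $|d|\le\tau\beta=\alpha/4$. Between $v$ and $v+d$ we have $\phi''\le\sigma\le2\sigma(v)$. Hence $\phi(v+d)\le\phi(v)+\sigma(v)(d+d^2)$, and

$$\Psi(f_t^\circ)\le\Psi(f)+\tau\beta\sum_{x,y}W(x,y)\Big(y\big(g^\circ_t(x)-f(x)\big)+\frac\alpha4\Big).$$

Our choice of $m$ makes the excess loss in Lemma A.1(1) at most $\alpha/4$. The minimum loss over $\mathcal G$ is at most the average loss under $\nu$. Multiplying by the total mass of $W$ gives

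$$\mathbb E\sum_{x,y}W(x,y)\,y\,g^\circ_t(x)\le\sum_{x,y}W(x,y)\Big(y\,p(x)+\frac\alpha4\Big)+\frac{\zeta\alpha}4.$$

We have $\beta\big(y(p(x)-f(x))+\alpha/2\big)=-L-v$ and $\beta\alpha/4=L/2$. Combining the last two displays,

$$\mathbb E\,\Psi(f_t^\circ)\le\Psi(f)+\tau\sum_{x,y}\mu(x)\,\sigma(v)\,(-L-v)+\frac{\tau\zeta L}2.$$

By convexity, $\sigma(v)(-L-v)\le\phi(-L)-\phi(v)$. Also $2\phi(-L)\le2e^{-L}=\zeta$. Therefore

$$\mathbb E\,\Psi(f_t^\circ)\le(1-\tau)\Psi(f)+\tau\zeta(1+L/2).$$

Since $\Psi(0)\le2(1+\beta)$, the choice of $T$ gives $\mathbb E\,\Psi(f^\circ)\le\zeta(2+L/2)$.

If $|f^\circ(x)-p(x)|>\alpha$, then $\phi(v_{f^\circ,p}(x,y))\ge\ln2$ for one sign $y$. The expected mass of such points is thus at most $\zeta(2+L/2)/\ln2\le\zeta(3+L)=\eta$.

**Effect of replacing $p$ by $\hat p$.** Fix a function $f$ that does not depend on $\hat p$, and let $d_x=|\hat p(x)-p(x)|$. Wherever $\mu(x)>0$, the ratio $W_{f,\hat p}(x,y)/W_{f,p}(x,y)$ lies in $[e^{-\beta d_x},e^{\beta d_x}]$.

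For nonzero vectors, $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$. Applying this to $\sqrt{W_{f,p}}$ and $\sqrt{W_{f,\hat p}}$ gives

$$d_{\mathrm H}(D_{f,p},D_{f,\hat p})^2\le4\sum_{x,y}D_{f,p}(x,y)\big(e^{\beta d_x/2}-1\big)^2\le\beta^2\sum_{x,y}D_{f,p}(x,y)\,d_x^2\,e^{\beta d_x}.$$

Hoeffding's bounds give $\mathbb E\,d_x^4\le1/k^2$ and $\mathbb E\,e^{2\beta d_x}\le2e^{\beta^2/(2k)}\le4$. By Cauchy–Schwarz,

$$\mathbb E\,d_{\mathrm H}(D_{f,p},D_{f,\hat p})^2\le2\beta^2/k.\tag{5}$$

**Agreement with the ideal execution.** First ignore the limit on the number of trials. Condition on $\hat p$ and on everything before round $t$, and suppose $f_{t-1}=f^\circ_{t-1}$. By Lemma 2.1 and parts 2 and 3 of Lemma A.1, the conditional probability that $g_t\ne g_t^\circ$ is at most

$$2\sqrt{m/u}+2\sqrt m\;d_{\mathrm H}\big(D_{f^\circ_{t-1},\,p},\,D_{f^\circ_{t-1},\,\hat p}\big).$$

This expression is nonnegative and is defined whether or not the executions have agreed so far. Its unconditional expectation therefore bounds the probability that they first differ in round $t$. The ideal iterate $f^\circ_{t-1}$ is independent of $\hat p$, so (5) applies. Summing over rounds, the executions differ with probability at most

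$$2T\sqrt{m/u}+2T\beta\sqrt{2m/k}\le\frac\rho3+\frac\rho3.$$

It remains to account for the limit. The algorithm needs $Tmu$ successful trials, and each trial succeeds with conditional probability at least $\zeta/3$. By a Chernoff bound, $U$ trials are too few with probability at most $e^{-Tmu/4}\le\rho/3$. Altogether, $\Pr[f\ne f^\circ]\le\rho$. ∎
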